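# Multi-Positive and Unlabeled Learning without Error Accumulation in Θ(log log k) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-positive and unlabeled (MPU) learning asks for a $k$-class classifier when one class has no labeled examples. A main argument for direct MPU methods is that errors accumulate when binary positive and unlabeled (PU) classifiers are combined. We determine how many rounds of training are needed to prevent this. For the misclassification loss and known class priors, we construct a black-box reduction that calls a binary PU learner $(1+o(1))\log_2\log_2k$ times in sequence. Its excess risk is at most an absolute constant times a weighted average of the binary excess risks. This holds for every distribution and at every level of accuracy, and the reduction is given no target accuracy. It also applies to fully labeled data, where the known constant-ratio reduction takes order $\log k$ rounds. Conversely, every black-box reduction that makes at most one binary example from each example in each round needs $\frac12\log_2\log_2k-O(1)$ rounds to reach a constant ratio. Finally, for some cost matrices, every reduction with finitely many binary questions loses a factor $\Omega(k)$, however many rounds it uses.

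## 1 Introduction

In PU learning, a binary classifier is trained from examples of one class and from an unlabeled sample of the whole population. Often the labeled examples fall into many categories, as when a recognizer must name each enrolled person and reject everyone else. [Xu *et al.*, 2017] formalized this as MPU learning, with $k-1$ labeled positive classes and one negative class that occurs only in the unlabeled data.

Good binary PU learners are available [Elkan and Noto, 2008; du Plessis *et al.*, 2014; 2015], so it is natural to combine them. [Xu *et al.*, 2017] found that their direct method outperformed one-versus-all combinations, and attributed the difference to error accumulation. The theory of learning reductions measures this effect by comparing the multi-class excess risk with the average binary excess risk $r$, also called the regret.

One-versus-all can fail even when $r=0$. Probabilistic output codes guarantee excess risk $4\sqrt r$ [Langford and Beygelzimer, 2005]. The filter tree guarantees $O(r\log k)$, and error-correcting tournaments guarantee $O(r)$ [Beygelzimer *et al.*, 2009].

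The last two methods train classifiers in order $\log k$ successive rounds, each defined by the earlier ones. Such dependence obstructs parallel training and is a recognized drawback [Beygelzimer *et al.*, 2016]. The question behind the MPU argument is therefore quantitative: how many rounds does it take to combine binary learners without losing a factor that grows with $k$?

We show that the answer is $\Theta(\log\log k)$ for the misclassification loss, in the black-box model of Section 2.1.

* With known priors, $(1+o(1))\log_2\log_2k$ binary PU problems suffice for a constant ratio (Theorem 1). The final prediction is randomized.
* Every $t$-round reduction with bounded example weights has ratio at least $2^{-12}k^{3/4^t}-1$ (Theorem 2). Thus any fixed number of rounds loses a power of $k$, whatever the code and the decoder. For reductions that ignore the priors, $\Omega(\log\log k)$ rounds remain necessary with unbounded weights (Corollary 1).
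* For general cost matrices, the best worst-case ratio of a finite reduction is $\Theta(k)$ (Theorem 3).

The main difficulty is that the bound must hold as $r\to0$ while the number of rounds stays fixed. Estimating the class probabilities to some prescribed precision cannot achieve this. Our reduction first isolates groups of classes whose probabilities differ by at most $O(k)$ times the unknown regret. It then measures each group against its own spread. Finally, it confines the remaining error, up to $O(r)$, to a known subspace of low dimension. Only a few classes can be affected by such an error, and they enter a small tournament.

Several ingredients have precedents. A doubly logarithmic round complexity is known for maximum finding with reliable comparisons [Valiant, 1975], and with comparisons that fail only on close pairs [Gopi *et al.*, 2020]. In our setting any answer may be wrong. Our probe is the linear estimator of one-bit sensing [Plan and Vershynin, 2013], and recentering such measurements is due to [Baraniuk *et al.*, 2017]. Our last stage is a simple substitute for an error-correcting tournament, analyzed in the style of [Feige *et al.*, 1994].

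## 2 Problem Formulation

Let $(x,y)$ take values in $\mathcal X\times\{1,\dots,k\}$, where $k\ge2$ and $\mathcal X$ has at least $k$ points. Write $\eta_i(x)=p(y=i\mid x)$ and $\pi_i=p(y=i)$. As in [Xu *et al.*, 2017], we know the priors $\pi_i$ and can sample from the marginal $P_X$ and from the class-conditional distributions $P_1,\dots,P_{k-1}$. The excess risk of a possibly randomized classifier $f$ is

$$\mathcal E(f)=E\big[\max_y\eta_y(x)-\eta_{f(x)}(x)\big].$$

We write $e_y$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $[a]_+=\max(a,0)$.

### 2.1 Reductions to Binary PU Learning

A *query* is a vector $c\in\mathbb R^k$. It asks for the sign of $\langle c,\eta(x)\rangle$. The *load* of a finite list $(c_z)$ of queries is $\max_y\sum_z|c_z(y)|$.

Suppose that each $x$ has a list of load at most $w$. Rejection sampling [Zadrozny *et al.*, 2003] turns these lists into one binary problem. Given $(x,y)$, choose $z$ with probability $|c_z(y)|/w$, and emit the feature $(x,z)$ with label $\operatorname{sign}c_z(y)$. With the remaining probability, emit a dummy feature with a fair random label. A binary classifier supplies *answers* $b_z(x)\in\{\pm1\}$. Its regret, that is, its error minus the Bayes error, equals

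$$r=\frac1w\,E\sum_z\big[-b_z(x)\langle c_z,\eta(x)\rangle\big]_+. \tag{1}$$

A *$t$-round reduction* has fixed weights $w_1,\dots,w_t$ with sum at most $1$. At each $x$, round $s$ asks a finite list of load at most $w_s$, determined by the earlier answers at $x$. After the last round, the reduction outputs a label, possibly at random.

For example, one-versus-all asks the queries $(2e_y-\mathbf 1)/k$. An output code [Dietterich and Bakiri, 1995] asks its scaled columns. A tournament asks multiples of $e_a-e_b$, and we say that $a$ *beats* $b$ if the answer favors $a$.

For one run of a reduction, define the *penalty* of a vector $v\in\mathbb R^k$ by

$$J(v)=\sum_{\text{queries }c\text{ with answers }b}\big[-b\langle c,v\rangle\big]_+.$$

If $r_s$ is the regret in round $s$, Eq.(1) gives $\sum_sw_sr_s=E\,J(\eta(x))$, where $J$ refers to the run at $x$. The reduction has *ratio* $\rho$ if

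$$\mathcal E(f)\le\rho\,E\,J(\eta(x)) \tag{2}$$

for all distributions and all binary classifiers. Let $\rho_t(k)$ be the infimum of the ratios attainable in at most $t$ rounds.

**Sampling from MPU data.** For a round of weight $w$, put

$$q_z(i)=\frac{c_z(i)-c_z(k)}{2w}\quad(i<k),\qquad q_z(\star)=\frac{c_z(k)}{2w}.$$

Then $\sum_z|q_z(o)|\le1$ for every source $o\in\{1,\dots,k-1,\star\}$. Generate a binary example as follows.

1. Choose the source $o=i$ with probability $\pi_i/2$ and draw $x\sim P_i$, or choose $o=\star$ with probability $1/2$ and draw $x\sim P_X$.
2. With probability $|q_z(o)|$, emit $(x,z)$ with label $\operatorname{sign}q_z(o)$. All probability left over in these two steps goes to the dummy feature with a fair label.
3. Append an independent fair sign $\sigma$ to the feature, and multiply the label by $\sigma$.

The resulting problem has prior exactly $1/2$. Dropping the label gives an unlabeled example. Setting $\sigma$ equal to the label from step 2 gives a positive example. Hence this is an ordinary binary PU problem, and each of its examples costs at most one MPU example. We read the answer $b_z(x)$ from the learned classifier at $(x,z,+1)$.

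Conversely, apply any random map to the source drawn in step 1, producing an index $z$ from a finite set and a label. Put $q_z(o)=p(z,+\mid x,o)-p(z,-\mid x,o)$. The regret of this problem is given by Eq.(1) with $w=1$, $c_z(i)=(q_z(i)+q_z(\star))/2$ and $c_z(k)=q_z(\star)/2$. These queries have load at most $1$, so Theorem 2 covers such constructions too.

### 2.2 Query Construction

We describe four procedures, each of total weight at most $1$, and one primitive that they use. Running a procedure *with weight $w$* multiplies all its queries by $w$. Its unscaled penalty is then at most $1/w$ times the overall penalty. Copies that act on disjoint sets of labels share their rounds without increasing the load.

Suppose that $n\ge2$ labels remain, and discard the other coordinates.

**Grouping (two rounds).** First ask $(e_a-e_b)/(2n)$ for every pair. Every tournament has a Hamiltonian path [Rédei, 1934], so we can renumber the labels so that $j$ beats $j+1$ for all $j<n$.

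Next ask $(e_j-e_{\lfloor j/2\rfloor})/6$ for $j=2,\dots,n$. Call $j$ a *survivor* if $j=1$ or if $j$ beats $\lfloor j/2\rfloor$ in this second round. The survivors in each interval $[2^i,2^{i+1})$ form a *group*. Each round has load at most $1/2$.

**Probes.** We use the following form of the almost isometric embedding of $\ell_2$ into $\ell_1$ [Figiel *et al.*, 1977]. For every $D$ and $0<\delta\le1/2$, there are $\operatorname{poly}(D/\delta)$ vectors $a_z\in\mathbb R^D$ such that

$$(1-\delta)\|u\|\le\sum_z|\langle a_z,u\rangle|\le\|u\|\qquad\text{for all }u\in\mathbb R^D. \tag{3}$$

Let $A:\mathbb R^n\to\mathbb R^D$ have operator norm at most $1$. A *probe of $A$ with accuracy $\delta$* asks all the queries $A^\top a_z$ and returns $g=\sum_zb_za_z$. By Eq.(3), it places load at most $\|Ae_y\|\le1$ on label $y$.

The next two procedures act on one group $G$. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $G$ and have sum zero. For an integer $s\ge1$, put

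$$K=3n^2,\quad L=\lfloor\log_2K\rfloor+1,\quad B=900sL,\quad H=4B,\quad q=\lceil\log_2\log_2H\rceil.$$

**Ray search ($s+1$ rounds).** Probe $\Pi$ with weight $1/2$ and accuracy $1/K$. From the returned vector $g$, define the linear functional $\varphi(v)=\langle g,\Pi v\rangle$.

Then run $L$ tracks in parallel. Track $i\in\{0,\dots,L-1\}$ uses $\varepsilon=2^{-i}$. It maintains a radius $\theta$, initially $2$, and a point $p$, initially $0$, in the convex set

$$\mathcal C=\{p\in\operatorname{range}\Pi:\|p\|\le2\}.$$

In each of $s$ rounds, the track is idle if $\theta\le B\varepsilon$. Otherwise it probes

$$Av=\tfrac14\big(\Pi v-\varphi(v)p,\ \theta\varphi(v)\big)\in\mathbb R^n\times\mathbb R \tag{4}$$

with weight $1/(2sL)$ and accuracy $1/K$. This map has norm at most $\sqrt{13}/4$. Let $(g_1,g_0)$ be the returned vector. If $g_0>0$, replace $p$ by the point of $\mathcal C$ nearest to $p+\theta g_1/g_0$. Then replace $\theta$ by $\sqrt{B\varepsilon\theta}$.

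Denote the final point of track $i$ by $p_i$.

**Subspace search ($q$ rounds).** Let $Q_0$ be the orthogonal projection onto $\operatorname{span}(p_0,\dots,p_{L-1})$. In round $j=1,\dots,q$, probe $\Pi-Q_{j-1}$ with weight $2^{j-q-1}$ and accuracy $1/H$. If $g$ is returned, add $(\Pi-Q_{j-1})g$ to the span, and call the new projection $Q_j$.

A label $y\in G$ is *heavy* if $\|Q_qe_y\|>1/H$, and *light* otherwise.

**Ladder ($6d$ rounds, where $d=\lfloor\log_2n\rfloor$).** Place the labels on the nodes $1,\dots,n$ of the binary tree in which $j$ has parent $\lfloor j/2\rfloor$. Split its edges into three matchings. A *sweep* plays these matchings in three consecutive rounds. To play an edge with occupants $a$ and $b$, ask $(e_a-e_b)/(6d)$, then place the winner at the parent and the loser at the child.

Play $2d$ sweeps. Output the occupant of the root after $j$ sweeps, where $j$ is uniform on $\{d,\dots,2d-1\}$.

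### 2.3 The Complete Reduction

Algorithm 1 assembles these procedures. Each shortlist is padded with other remaining labels to a size fixed in advance, so that the round weights do not depend on the answers.

**Algorithm 1** Reduction with constant ratio

```
Shortlist(n labels), with s = ceil(log2 log2 K):
  Run Grouping with weight 1/3.
  In all groups in parallel:
    Run Ray search with weight 1/3.
    Run Subspace search with weight 1/3.
    Keep every heavy label.
    For each i, keep a light label maximizing p_i(y), if one exists.
  Return the kept labels.

Main:
  S1 <- Shortlist({1,...,k}), with weight 1/3.
  S2 <- Shortlist(S1), with weight 1/3.
  Output Ladder(S2), with weight 1/3.
```

## 3 Theoretical Analysis

We first state the guarantees of the components, and then the main results. All proofs are in Appendices A–E.

**Lemma 1.** *Suppose that a reduction has ratio $\rho$, and that its rounds are solved as the PU problems of Section 2.1, with regrets $r_s^{PU}$. Then $\mathcal E(f)\le8\rho\sum_sw_sr_s^{PU}$.*

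The next four lemmas hold for every sequence of answers and every $v\in\mathbb R^n$. In each, $J$ is the unscaled penalty of the procedure concerned.

**Lemma 2.** *After Grouping, some survivor $a$ has $v_a\ge\max_yv_y-6J(v)$. Any two labels $a,b$ in the same group satisfy $|v_a-v_b|\le3nJ(v)$.*

Within a group, the penalty is therefore at least an inverse polynomial fraction of the spread. This is why $L=O(\log n)$ tracks suffice, however small the penalty is.

**Lemma 3.** *After Ray search, suppose that $\beta\ge J(v)$ and $\|\Pi v\|\le K\beta$. Then there are an index $i$ and a number $\lambda\ge0$ with*

$$\|\Pi v-\lambda p_i\|\le2BK^{2^{-s}}\beta.$$

This estimate still loses a factor that grows with $n$. Subspace search removes that factor on all light labels.

**Lemma 4.** *Shortlist uses $\log_2\log_2n+O(\log\log\log n)$ rounds and $\operatorname{poly}(n)$ queries. It returns $O(\log^5n)$ labels, one of which has value at least $\max_yv_y-264J(v)$.*

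**Lemma 5.** *The output $a$ of Ladder satisfies $E[\max_yv_y-v_a]\le12J(v)$.*

**Theorem 1.** *For the misclassification loss, the following hold.*

*(a) Algorithm 1 has ratio at most $800$. It uses $\log_2\log_2k+O(\log\log\log k)$ rounds and $\operatorname{poly}(k)$ queries per instance. Hence, for MPU data with known priors and arbitrary binary PU classifiers,*

$$\mathcal E(f)\le6400\sum_sw_sr_s^{PU}\le6400\max_sr_s^{PU}.$$

*(b) For every fixed $\gamma>0$, there is a reduction with ratio $O_\gamma(1)$ that uses $O_\gamma(\log\log k)$ rounds and $O_\gamma(k^{1+\gamma})$ queries per instance.*

*(c) For an absolute constant $C$ and all $t\ge1$, we have $\rho_t(k)\le Ct(\log k)^2k^{32/2^t}$.*

The lower bound holds for a wider class of reductions than the one just used.

**Theorem 2.** *Allow each of $t$ rounds to have load up to $1$. Allow the queries and the output to depend also on $x$, on the class priors, and on the earlier classifiers at all points. If Eq.(2) always holds, then*

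$$\rho+1\ge2^{-12}k^{3/4^t}.$$

*In particular, a constant ratio requires $t\ge\frac12\log_2\log_2k-O(1)$.*

Together, Theorems 1 and 2 determine the number of rounds for any fixed ratio $\rho\ge800$ within a factor $2+o(1)$.

[Beygelzimer *et al.*, 2009] normalize the binary regret differently. They divide the penalty by the expected total importance weight $W=E\sum_c|c(y)|$. Our reductions have $W\le1$, so their ratios remain valid under that convention. The bound on the number of rounds also survives.

**Corollary 1.** *In the definition of Section 2.1, drop all limits on the load, and exclude the reduction whose queries are all zero. If $\mathcal E(f)\,W\le\rho\,E\,J(\eta(x))$ always holds, then*

$$(4\rho+1)^{t+1}\ge2^{-12}k^{3/4^t}.$$

*A constant $\rho$ therefore requires $t\ge(\frac12-o(1))\log_2\log_2k$.*

Finally, suppose that predicting $a$ on class $y$ costs $M(a,y)\in[0,1]$. Define the ratio as before, with excess expected cost in place of $\mathcal E$.

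**Theorem 3.** *For every $k\ge4$, there is a matrix $M\in[0,1]^{k\times k}$ for which every reduction in the sense of Section 2.1, with any finite number of rounds, has ratio at least $(k-3)/4$. Every matrix in $[0,1]^{k\times k}$ admits ratio $k-1$.*

## 4 Comparison with Existing Reductions

Table 1 lists the guarantees for the misclassification loss. The earlier bounds are quoted as summarized in [Beygelzimer *et al.*, 2009].

Table 1: Excess risk in terms of the average binary regret $r$.

| Reduction | Rounds | Guarantee |
|---|---|---|
| One-versus-all | 1 | inconsistent |
| Probabilistic output codes | 1 | $4\sqrt r$ |
| Filter tree | $\lceil\log_2k\rceil$ | $\lceil\log_2k\rceil\,r$ |
| Error-correcting tournament | $O(\log k)$ | $5.5\,r$ |
| Theorem 1(c) | $t$ | $O(t(\log k)^2k^{32/2^t})\,r$ |
| Theorem 1(a) | $(1+o(1))\log_2\log_2k$ | $800\,r$ |

The gain in rounds is asymptotic, and we have not optimized the constants. Tournaments keep two advantages: they compare only pairs of classes, and they predict in logarithmic time. As with any black-box reduction, our guarantee is relative to the regret achieved on the induced problems. It does not say that those problems are easy for a particular binary learner.

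## 5 Conclusion

For the misclassification loss and known priors, $\Theta(\log\log k)$ rounds are necessary and sufficient for a black-box reduction from MPU learning to binary PU learning to have a constant ratio. The concern of [Xu *et al.*, 2017] about error accumulation thus applies to every such reduction with a fixed number of rounds, but a doubly logarithmic number of rounds removes it. For general cost matrices, no finite reduction removes it. The leading constant in the number of rounds is not determined here.

## A Proofs of Lemmas 1–3

**Lemma 1.** We use the risk rewriting of [du Plessis *et al.*, 2014; Xu *et al.*, 2017]. The measure $\pi_iP_i$ has density $\eta_i$ with respect to $P_X$. After step 2, the density of positive labels minus that of negative labels at $(x,z)$ is therefore

$$\frac12\Big(\sum_{i<k}\eta_i(x)q_z(i)+q_z(\star)\Big)=\frac{\langle c_z,\eta(x)\rangle}{4w}.$$

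Step 3 places half of this at $(x,z,+1)$. All other features contribute nonnegative regret. Comparing with Eq.(1) gives $r_s\le8r_s^{PU}$. ∎

**Lemma 2.** Let $J_1$ and $J_2$ be the penalties of $v$ in the two rounds. Summing along the Hamiltonian path gives

$$v_j-v_i\le\sum_{l=i}^{j-1}[v_{l+1}-v_l]_+\le2nJ_1\qquad(i<j). \tag{5}$$

Start at a maximizer of $v$, and move from $j$ to $\lfloor j/2\rfloor$ until a survivor is reached. Each step goes from the loser to the winner of a different second-round query. The total decrease in $v$ is thus at most $6J_2$.

Now let $a\ne b$ be survivors in $[2^i,2^{i+1})$. Then $\lfloor b/2\rfloor<2^i\le a$, and $b$ beat $\lfloor b/2\rfloor$. By Eq.(5),

$$v_a\le v_{\lfloor b/2\rfloor}+2nJ_1\le v_b+6J_2+2nJ_1\le v_b+3nJ(v).$$

Exchanging $a$ and $b$ completes the proof. ∎

**Two inequalities for probes.** Let $J$ be the unscaled penalty of a probe of $A$, and put $u=Av$. Eq.(3) implies $\|g\|\le1$. Also, $2J(v)=\sum_z|\langle a_z,u\rangle|-\langle g,u\rangle$. Hence

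$$\|u\|-\langle g,u\rangle\le2J(v)+\delta\|u\|. \tag{6}$$

For every vector $u$, expanding the square and using $\|g\|\le1$ gives

$$\big\|u-\|u\|g\big\|^2\le2\|u\|\big(\|u\|-\langle g,u\rangle\big). \tag{7}$$

**Lemma 3.** If $\|\Pi v\|\le10\beta$, take $\lambda=0$. Otherwise $\beta>0$, and we put $\lambda=\varphi(v)$. The first probe has unscaled penalty at most $2\beta$, so Eq.(6) gives

$$\|\Pi v\|-5\beta\le\lambda\le\|\Pi v\|.$$

It follows that $p^*=\Pi v/\lambda$ lies in $\mathcal C$, and that $1/K\le\beta/\lambda\le1/5$. Consider the track with $\beta/\lambda\le\varepsilon<2\beta/\lambda$.

We claim that this track always has $\|p^*-p\|\le\theta$. This is true initially, and idle rounds preserve it. In an active round, put

$$u=(p^*-p,\ \theta),\qquad\theta'=\sqrt{B\varepsilon\theta}<\theta.$$

Then $\|u\|\le\sqrt2\,\theta<3$, and Eq.(4) reads $Av=\lambda u/4$. The probe has unscaled penalty at most $2sL\beta$. Dividing Eq.(6) by $\lambda/4$ gives

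$$\|u\|-\langle g,u\rangle\le16sL\beta/\lambda+3/K\le19sL\varepsilon.$$

Write $u-\|u\|g=(\Delta_1,\Delta_0)$. By Eq.(7), its squared norm is at most $38\sqrt2\,sL\varepsilon\theta\le(\theta'/4)^2$. Therefore $\|u\|g_0=\theta-\Delta_0\ge3\theta/4$, which gives $g_0>1/2$. Moreover,

$$\big\|p+\theta g_1/g_0-p^*\big\|=\big\|\Delta_0g_1/g_0-\Delta_1\big\|\le\theta'/2+\theta'/4\le\theta'.$$

Projection onto $\mathcal C$ does not increase the distance to $p^*$. This proves the claim.

In every round, idle or active, the new value of $\theta/(B\varepsilon)$ is at most the square root of the old one. Its initial value is $2/(B\varepsilon)\le K$. At the end,

$$\|\Pi v-\lambda p\|\le\lambda B\varepsilon K^{2^{-s}}\le2BK^{2^{-s}}\beta.\qquad∎$$

## B Proofs of Lemmas 4 and 5

**Lemma 4.** Put $\beta=3J(v)$. This bounds the unscaled penalty of each of the three procedures. Let $a$ be the survivor from Lemma 2, so that $v_a\ge\max_yv_y-6\beta$, and let $G$ be its group. Lemma 2 also gives $\|\Pi v\|\le3n^{3/2}\beta\le K\beta$. Since $K^{2^{-s}}\le2$, Lemma 3 provides $i$ and $\lambda\ge0$ such that

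$$\Delta=\Pi v-\lambda p_i\quad\text{satisfies}\quad\|\Delta\|\le H\beta.$$

Let $d_j=\|(\Pi-Q_j)v\|$. This sequence is nonincreasing, and $d_0\le\|\Delta\|\le H\beta$. In round $j$ of Subspace search, write $A=\Pi-Q_{j-1}$. Then $d_j$ is the distance from $Av$ to the span of $Ag$. Since $A$ is an orthogonal projection,

$$d_j\le\big\|Av-\|Av\|Ag\big\|\le\big\|Av-\|Av\|g\big\|.$$

This probe has unscaled penalty at most $2^{q+1-j}\beta$. Eqs.(6) and (7) give

$$d_j^2\le2d_{j-1}\big(2^{q+2-j}\beta+\beta\big)\le10\cdot2^{q-j}\beta\,d_{j-1}.$$

By induction, $d_j\le20\cdot2^{q-j}H^{2^{-j}}\beta$. In particular, $d_q\le40\beta$.

The vector $p_i$ is in the range of $Q_q$, so $\Delta-Q_q\Delta=(\Pi-Q_q)v$. Every light label $y$ therefore satisfies

$$|\Delta_y|\le|\langle Q_qe_y,\Delta\rangle|+d_q\le41\beta.$$

If $a$ is heavy, it is kept. Otherwise, let $b$ be the light label kept for $p_i$. Then

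$$v_a-v_b=\lambda\big(p_i(a)-p_i(b)\big)+\Delta_a-\Delta_b\le82\beta.$$

The total loss is at most $88\beta=264J(v)$.

Finally, $\sum_y\|Q_qe_y\|^2=\operatorname{rank}Q_q\le L+q$. Thus a group has at most $H^2(L+q)$ heavy labels, and the list has size at most

$$(\log_2n+1)\big(H^2(L+q)+L\big)=O(\log^5n).$$

There are $s+q+3$ rounds. The bound on the number of queries follows from Eq.(3). ∎

**Lemma 5.** Fix $\tau<\max_yv_y$, and call a label *high* if its value exceeds $\tau$. An *upset* is a match in which a high label loses to a label that is not high. Let $h_j$ be the least depth of a high label after $j$ sweeps, and let $u_j$ be the number of upsets in the next sweep.

In one round, the least depth can increase only if there is an upset, and then by at most one. In a sweep without upsets, a positive least depth decreases. Indeed, a node with a high occupant keeps a high occupant until its parent edge is played, and then the parent receives one. Hence

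$$h_{j+1}\le h_j-\mathbf 1[h_j>0]+2u_j. \tag{8}$$

We have $h_d\le2\sum_{j<d}u_j$. If $h_j=0$ for some $j<d$, this follows by summing Eq.(8) from that $j$. Otherwise it follows by summing from $0$ and using $h_0\le d$.

Now sum Eq.(8) over $d\le j<2d$. This gives

$$\sum_{j=d}^{2d-1}\mathbf 1[h_j>0]\le2U(\tau),$$

where $U(\tau)$ is the total number of upsets. Thus $p(v_a\le\tau)\le2U(\tau)/d$. Integrating over $\tau$,

$$E[\max_yv_y-v_a]\le\frac2d\sum_{\text{matches}}[v_{\text{loser}}-v_{\text{winner}}]_+=12J(v).\qquad∎$$

## C Proof of Theorem 1

In each part we prove $E[\max_yv_y-v_{\text{output}}]\le\rho J(v)$ for all $v$ and all answers. Taking $v=\eta(x)$ and averaging over $x$ then gives Eq.(2).

**(a)** Let $J_1,J_2,J_3$ be the contributions of the three stages to $J(v)$. By Lemmas 4 and 5, the expected loss is at most

$$3(264J_1+264J_2+12J_3)\le800J(v).$$

The two lists have sizes $O(\log^5k)$ and $O((\log\log k)^5)$. The second and third stages therefore take $O(\log\log\log k)$ rounds. Lemma 1 gives the MPU statement.

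**(b)** Choose $c>\max(1,\gamma)$ so that both Shortlist and Algorithm 1 use $O(n^c)$ queries on $n$ labels. Put $m=\lceil k^{\gamma/c}\rceil$. We may assume that $k$ is large enough that $m\ge4$ and Shortlist reduces $m$ labels to at most $\sqrt m$.

Split the current labels into blocks of size $m$, shortlist the blocks in parallel, and keep the fewer than $m$ labels left over. One such step reduces $n$ labels to at most $n/\sqrt m+m$. It uses $O(km^c)=O_\gamma(k^{1+\gamma})$ queries, and loses at most $264$ times its unscaled penalty.

After $O_\gamma(1)$ steps, at most $3m$ labels remain, and we apply Algorithm 1. Giving all stages equal weight proves the claim.

**(c)** On $n$ labels, ask $(e_a-e_b)/n$ for all pairs and output the first label of a Hamiltonian path. As in Eq.(5), this single round has ratio $n$. This settles $t\le4$.

For $t\ge5$, run Grouping, and then Ray search with $s=t-4$. For each group $G$ and each $i$, keep a label of $G$ maximizing $p_i$. Finish with the single round just described, on these $O(\log^2k)$ labels. Give each stage weight $1/3$. By Lemmas 2 and 3, the loss is at most

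$$3\big(6+4BK^{2^{-s}}+O(\log^2k)\big)J(v).$$

Here $B=O(t\log k)$ and $K^{2^{-s}}\le\sqrt3\,k^{32/2^t}$. ∎

## D Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $R=\lfloor2^{-12}k^{3/4^t}\rfloor$. We may assume $R\ge1$, and we prove $\rho\ge R$. Define

$$N_0=2,\qquad N_j=2^{j+7}RN_{j-1}^4.$$

Then $N_t\le k$, because

$$\log_2N_t\le4^t\Big(1+\sum_{j\ge1}4^{-j}(j+7+\log_2R)\Big)\le\frac{4^t}3(12+\log_2R).$$

*The distribution.* Fix a set $T_t$ of $N_t$ labels. For $j=t,\dots,1$, choose $T_{j-1}$ uniformly among the subsets of $T_j$ of size $N_{j-1}$. Define $v^{(j)}$ using fresh independent variables:

* on $T_{j-1}$, it takes one common value, uniform on $[N_j,2N_j]$;
* on $T_j\setminus T_{j-1}$, its entries are independent and uniform on $[0,N_j]$;
* outside $T_j$, it is zero.

Let $v^{(0)}=2e_{y^*}$, where $y^*$ is uniform on $T_0$. Put

$$u^{(j)}=\mathbf 1+\sum_{i\ge j}v^{(i)},\qquad v=u^{(0)}.$$

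Let $x$ be uniform on $k$ points, and let the vectors $\eta(x)$ be the $k$ cyclic shifts of $v/\|v\|_1$. The priors are always uniform, so they reveal nothing. We argue at one fixed $x$, with its shift undone.

*The answers.* In round $t+1-j$, answer each query $c$ with the sign of $\langle c,u^{(j)}\rangle$, taking $+1$ at zero. Do the same at every point. The queries of this round then depend only on the variables of levels above $j$, which include $T_j$.

*The excess risk.* The label $y^*$ exceeds every other label by at least $2$. Given the variables of levels $1,\dots,t$, all answers are determined and $y^*$ is still uniform on two labels. Hence

$$E[\max_yv_y-v_{\text{output}}]\ge1. \tag{9}$$

*The penalty.* Fix $j\ge1$ and condition on the higher levels. Write

$$n=N_j,\qquad m=N_{j-1},\qquad T=T_{j-1},\qquad\Delta=v-u^{(j)}.$$

The vector $\Delta$ is supported on $T$ and has entries in $[0,4m]$. Given $T$, it is independent of the uniform variables in $v^{(j)}$.

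A query $c$ contributes at most $|\langle c,\Delta\rangle|$ to $J(v)$. It contributes nothing unless $|\langle c,u^{(j)}\rangle|\le|\langle c,\Delta\rangle|$. If, given $T$ and $\Delta$, the quantity $\langle c,u^{(j)}\rangle$ has an independent summand that is uniform on an interval of length $\ell$, the expected contribution is therefore at most

$$2\langle c,\Delta\rangle^2/\ell. \tag{10}$$

Put $S=\sum_{y\in T_j}|c(y)|$. Queries with $S=0$ contribute nothing. Otherwise, let $a$ maximize $|c(a)|$ over $T_j$, and put $\sigma=\sum_{y\in T\setminus\{a\}}|c(y)|$. Since $T$ is a uniform subset of $T_j$,

$$E\sigma\le\frac mnS,\qquad p(a\in T)=\frac mn,\qquad E\big[\sigma\mathbf 1[a\in T]\big]\le\frac{m^2}{n^2}S.$$

There are three cases.

1. Suppose $a\notin T$. The entry $v^{(j)}_a$ gives $\ell=n|c(a)|$. We have $|\langle c,\Delta\rangle|\le4m\sigma$ and $\sigma\le m|c(a)|$. Thus Eq.(10) is at most $32m^3\sigma/n$.
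2. Suppose $a\in T$ and $\sigma\le|c(a)|/2$. The common value on $T$ gives $\ell\ge n|c(a)|/2$. We have $|\langle c,\Delta\rangle|\le6m|c(a)|$. Thus Eq.(10) is at most $144m^2S/n$.
3. Suppose $a\in T$ and $\sigma>|c(a)|/2$. The contribution is at most $|\langle c,\Delta\rangle|\le12m\sigma$.

As $m\ge2$, the expected contribution of $c$ is at most

$$\big(32m^4+144m^3+12m^3\big)S/n^2\le110m^4S/n^2.$$

The load is at most $1$, so the values of $S$ in this round sum to at most $n$. The expected penalty of the round is at most $110m^4/n\le2^{-j}/R$. Summing over the rounds gives $E\,J(v)\le1/R$.

For each realization of $v$, multiply Eq.(2) by $\|v\|_1$. Taking expectations and using Eq.(9) gives $1\le\rho/R$. ∎

**Corollary 1.** An *instance* is a probability vector $\eta$ together with a sequence of answers. It has an excess risk $\mathcal E$, a weight $W=\sum_c\sum_y|c(y)|\eta_y$ and a penalty $J$. Applying the hypothesis to an equal mixture of two instances gives

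$$\mathcal E_1W_2\le2\rho(J_1+J_2). \tag{11}$$

Let $W_0$ be the supremum of $W$ over instances with zero penalty. It is finite because the reduction has finitely many runs. By Eq.(11), every instance satisfies $\mathcal EW_0\le2\rho J$.

Consider a run answered correctly for $(e_1+e_2)/2$. Each of the labels $1$ and $2$ receives total load at most $2W_0$. One of them, say $a$, is output with probability at most $1/2$. The same answers with $\eta=e_a$ form an instance with $\mathcal E_1\ge1/2$ and $J_1\le2W_0$.

Now take any run and any label $y$. Let $\Lambda_s$ be the sum of $|c(y)|$ over its first $s$ rounds. Keep the answers of the first $s-1$ rounds, and then answer correctly for $\eta=e_y$. This instance has $W_2\ge\Lambda_s$ and $J_2\le\Lambda_{s-1}$. Eq.(11) gives $\Lambda_s\le4\rho(2W_0+\Lambda_{s-1})$, and so

$$\Lambda_t\le\Lambda:=2W_0(4\rho+1)^t.$$

Some query is nonzero, so $W_0>0$. Divide all queries by $\Lambda$. Every round now has load at most $1$, and Eq.(2) holds with constant

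$$2\rho\Lambda/W_0=4\rho(4\rho+1)^t\le(4\rho+1)^{t+1}-1.$$

Theorem 2 completes the proof. ∎

## E Proof of Theorem 3

Let $n$ be the largest power of two with $n\le k$. Let $h_1,\dots,h_{n-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $n$, padded with zeros to length $k$. They are orthogonal to each other and to $\mathbf 1$. Let $V$ be their span. Define

$$M(a,y)=\frac{1-h_a(y)}2\quad(a<n),\qquad M(a,y)=1\quad(a\ge n).$$

Fix a reduction of finite ratio $\rho$. Over all its runs, it asks only finitely many queries. The positive probability vectors orthogonal to $V$ form a relatively open convex set that spans $V^\perp$. We can therefore choose one of them, $\eta^0$, that is not orthogonal to any of these queries outside $V$. For small $\delta>0$, put

$$\eta^1=\eta^0-\frac1n\sum_{a<n}\delta^{n-a}h_a.$$

For $2\le j<n$, obtain $\eta^j$ from $\eta^1$ by reversing the sign of the term with $a=j$. All of these are probability vectors.

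Define the *level* of a nonzero query $c=\sum_a\alpha_a(c)h_a\in V$ as the largest $a$ with $\alpha_a(c)\ne0$. For small $\delta$, that term determines the sign of $\langle c,\eta^j\rangle$. For a query outside $V$, the sign is determined by $\eta^0$.

Consider the run answered correctly for $\eta^1$. It is the same run for all small $\delta$. Its penalty at $\eta^1$ is zero, so it must output the unique optimal prediction $1$ with probability one.

Keep these answers and replace $\eta^1$ by $\eta^j$. The excess cost is now at least $\delta^{n-j}/2$. Exactly the queries of level $j$ are answered wrongly, so the penalty is

$$(1+o(1))\,\delta^{n-j}\sum_{c\text{ of level }j}|\alpha_j(c)|.$$

Letting $\delta\to0$ shows that the last sum is at least $1/(2\rho)$. On the other hand,

$$|\alpha_j(c)|=\frac{|\langle c,h_j\rangle|}n\le\frac1n\sum_{y\le n}|c(y)|.$$

Each query has at most one level, and the total load of the run is at most $1$. Summing over $j=2,\dots,n-1$ gives $(n-2)/(2\rho)\le1$. Since $n\ge(k+1)/2$, we obtain $\rho\ge(k-3)/4$.

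For the upper bound, use the usual knockout. The current winner meets each remaining prediction in turn, through the query $(M(b,\cdot)-M(a,\cdot))/(k-1)$. Start at an optimal prediction and repeatedly move to the prediction that beat it. This chain ends at the output, and the total increase in expected cost along it is at most $(k-1)J(\eta)$. ∎
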